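# SHARP ENERGY DECAY FOR CUBIC SMOOTHING SPLINES, AND A CRITERION FOR POINTWISE STABILITY UNIFORM IN THE SMOOTHING PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *For cubic smoothing splines with arbitrary design points and positive weights, we find the best factor, in terms of the scaled variance of the design in an interval, by which the tail energy of the Green's function decreases across that interval. We then characterize the design families that are pointwise stable uniformly for all smoothing parameters above a prescribed level, which may be zero.*

**Résumé.** — *Pour les splines cubiques de lissage, nous déterminons le meilleur facteur de décroissance de l'énergie de la fonction de Green à travers un intervalle, en fonction de la variance locale des points. Nous caractérisons ensuite la stabilité ponctuelle, uniforme pour tous les paramètres de lissage au-dessus d'un seuil donné.*

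## 1. INTRODUCTION

Let $0=x_0<\dots<x_{n-1}=1$ be design points with weights $w_i>0$, and put $\mu=\sum w_i\delta_{x_i}$. The usual choice is $w_i=1/n$. For data $d_i$ and $\lambda>0$, the cubic smoothing spline $s$ minimizes
$$\sum_i w_i(s(x_i)-d_i)^2+\lambda\int_0^1(s'')^2\,dx$$
over $H^2[0,1]$. It is given by $s(y)=\sum w_i\,g(x_i;y)\,d_i$, where the Green's function $g=g(\cdot\,;y)$ satisfies
$$\int gv\,d\mu+\lambda\int_0^1g''v''\,dx=v(y),\qquad v\in H^2. \tag{1.1}$$
The best constant in the stability estimate $\|s\|_\infty\le C\max|d_i|$ is therefore
$$\Lambda(\lambda)=\max_{0\le y\le1}\int|g(x;y)|\,d\mu(x).$$

Anderssen, de Hoog and Wahlbin [1] asked for conditions on a family of designs that keep $\Lambda$ bounded. Their main theorem assumes a partition of $[0,1]$ whose cells satisfy a nonclustering condition (A.1) and a size condition (A.2). It concludes that the energy of $g$ decays from cell to cell at an unspecified rate $p<1$. They deduced stability for three kinds of meshes, and reported that they had found no useful wider class.

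We give the decay theorem its sharp form. For an interval $I\subseteq[0,1]$, with or without its endpoints, set
$$M(I)=\min_\xi\int_I|x-\xi|\,d\mu,\qquad V(I)=\min_\xi\int_I(x-\xi)^2\,d\mu,\qquad \kappa(I)=\frac{|I|\,V(I)}{\lambda}.$$
Theorem 2.1 states that, across any interval $I$ lying on one side of $y$, the energy norm of the tail of $g$ is multiplied by at most $p(\kappa(I))$, where
$$p(\kappa)=\frac{2\sqrt{\kappa+3}-\sqrt{3\kappa}}{\sqrt{\kappa+12}}. \tag{1.2}$$
Nothing is assumed about the design, and the factor is best possible for every $\kappa>0$.

Theorem 4.1 then gives necessary and sufficient conditions for $\Lambda(\lambda)$ to be bounded on a range $\lambda>\lambda_0$, where $\lambda_0\ge0$ may vary with the design. There are exactly two obstructions: an unstable straight line fit on a subinterval, and unstable spline interpolation at the centres of a string of tight clusters.

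The kernel estimates of Silverman [11], Nychka [10] and Eggermont and LaRiccia [5] concern designs close to a distribution whose density is bounded above and below. Much more is known for interpolation, the limit $\lambda\to0$. Birkhoff and de Boor [2] discovered the exponential growth of cubic null splines on arbitrary meshes. The critical local mesh ratio for stability is $(3+\sqrt5)/2$; see Marsden [9], Zmatrakov [13] and de Boor [3].

We use the null spline idea throughout. We also use the expansion of a quadratic form by a monotone symplectic matrix, which goes back to Wojtkowski [12]; see [8], and Bougerol [4] for its role in filtering. The monotone quantity (2.1) is classical in the oscillation theory of fourth order equations, cf. Leighton and Nehari [7]. The new ingredient behind (1.2) is the trace inequality of Lemma 2.1.

Only cubic splines are treated. Our stability conditions are sufficient at the single value $\lambda=\lambda_0>0$, but their necessity refers to the whole range. The stability constant is obtained by a compactness argument and is not explicit.

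We write
$$E(I)^2=\int_Ig^2\,d\mu+\lambda\int_I(g'')^2\,dx,\qquad \mathscr E=E([0,1]).$$
The symbol $\simeq$ denotes two-sided bounds with constant factors. A *change of units* replaces $x$ by $(x-a)/r$, $\mu$ by $r^3\mu/\lambda$, $\lambda_0$ by $\lambda_0/\lambda$, and $\lambda$ by $1$. It preserves $\Lambda$, $\kappa(I)$, $|I|^2M(I)/\lambda$ and all ratios of energies.

Section 2 contains the decay theorem, and Section 3 turns energy bounds into bounds for the weights $|g|\,d\mu$. The stability criterion is proved in Section 4 and specialized in Section 5.

## 2. SHARP DECAY OF THE GREEN'S FUNCTION

The outcome of this section is collected in Theorem 2.1 below. During the derivation we take $\lambda=1$.

Extended linearly outside $[0,1]$, the Green's function satisfies $g^{iv}+g\mu=\delta_y$. By a *solution* we mean a function with $u^{iv}+u\mu=0$, that is, a $C^2$ cubic spline whose third derivative jumps by $-w_iu(x_i)$ at $x_i$. Put $U=(u,u')^T$ and $F=(-u''',u'')^T$. Then
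$$e:=U\cdot F=u'u''-uu'''\qquad\text{satisfies}\qquad de=u^2\,d\mu+(u'')^2\,dx. \tag{2.1}$$
We take $e$ to be right continuous.

A *left solution* is one that is linear to the left of the design. Left solutions form a two-dimensional space, and for them $e(x)$ is the squared energy on $(-\infty,x]$. To the left of $y$, the function $g$ coincides with a left solution.

Let $\mathbf e_1,\mathbf e_2$ be the unit vectors and $\mathbf N=\mathbf e_1\mathbf e_2^T$. Between design points, and across a point of weight $w$, respectively,
$$U'=\mathbf NU+\mathbf e_2\mathbf e_2^TF,\quad F'=-\mathbf N^TF;\qquad\quad F\mapsto F+w\,\mathbf e_1\mathbf e_1^TU. \tag{2.2}$$
Fix an interval $I$ with endpoints $a<b$, length $L$ and $\kappa=\kappa(I)>0$. The states on entering and leaving $I$ are related by
$$U_1=\mathbf AU_0+\mathbf BF_0,\qquad F_1=\mathbf CU_0+\mathbf DF_0.$$
For two solutions, $U\cdot\tilde F-\tilde U\cdot F$ is constant. Hence $\mathbf A^T\mathbf C$ is symmetric and $\mathbf A^T\mathbf D=\mathbf I+\mathbf C^T\mathbf B$.

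**LEMMA 2.1:** *The matrix $\mathbf A$ is invertible, $\mathbf P=\mathbf A^T\mathbf C$ and $\mathbf R=\mathbf A^{-1}\mathbf B$ are symmetric positive definite, and*
$$\operatorname{tr}(\mathbf C^T\mathbf B)\le\Big(\frac13+\frac4\kappa\Big)\det(\mathbf C^T\mathbf B). \tag{2.3}$$

Before proving the lemma we draw its consequence. By (2.3), the positive eigenvalues $\tau_1,\tau_2$ of $\mathbf{PR}=\mathbf C^T\mathbf B$ satisfy $\tau_1^{-1}+\tau_2^{-1}\le\frac13+\frac4\kappa$. Both are therefore at least
$$\tau=\frac{3\kappa}{\kappa+12}.$$
Moreover,
$$U_1\cdot F_1=(U_0+\mathbf RF_0)\cdot\big(F_0+\mathbf P(U_0+\mathbf RF_0)\big).$$
Write $U_0=\mathbf R^{1/2}\mathbf O\xi$ and $F_0=\mathbf R^{-1/2}\mathbf O\eta$, where the orthogonal matrix $\mathbf O$ diagonalizes $\mathbf R^{1/2}\mathbf P\mathbf R^{1/2}$. Then
$$\begin{aligned}U_1\cdot F_1&\ge\sum_{i=1}^2\big[(\xi_i+\eta_i)\eta_i+\tau(\xi_i+\eta_i)^2\big]\\&\ge\big(1+2\tau+2\sqrt{\tau(1+\tau)}\big)\,\xi\cdot\eta=p(\kappa)^{-2}\,U_0\cdot F_0,\end{aligned} \tag{2.4}$$
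because $p(\kappa)=\sqrt{1+\tau}-\sqrt\tau$. This is the desired decay estimate.

*Proof of Lemma 2.1:* We use the matrices
$$T(h)=\begin{pmatrix}2&h/2\\6/h&2\end{pmatrix},\qquad\text{which satisfy}\quad T(h')T(h)\ge T(h+h')\ \text{ entrywise}. \tag{2.5}$$
Below, $S=\{s_1<\dots<s_k\}$ runs over the nonempty sets of design points in $I$. Put
$$\omega_S=\prod_{i=1}^k\mu(\{s_i\})\prod_{i=1}^{k-1}\frac{(s_{i+1}-s_i)^3}{6},\qquad \Pi_S=T(s_k-s_{k-1})\cdots T(s_2-s_1),$$
with $\Pi_S=\mathbf I$ for $k=1$. Put also $\ell=s_1-a$ and $r=b-s_k$, and let $\epsilon_S=1$ if $k=1$ and $\epsilon_S=2$ otherwise. Define
$$\mathcal F=\sum_S\frac{4\omega_S}{\epsilon_S},\qquad \mathcal N=\frac{L^3}{12}+\sum_S\epsilon_S\,\omega_S\frac{\ell^3r^3}{36}.$$
We shall show that $\mathcal{FN}$ lies between the two sides of (2.3).

*The determinants.* Take two solutions with $U\cdot\tilde F=\tilde U\cdot F$, and let $W=u\tilde u'-u'\tilde u$. Differentiation gives
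$$W''=2(u'\tilde u''-u''\tilde u'),\qquad W'''=2(u'\tilde u'''-u'''\tilde u'),\qquad W^{iv}=2\det(F,\tilde F).$$
Thus $W$ is piecewise quartic. At a point $s$ of weight $w$, the derivatives $W'''$ and $W^{iv}$ jump by $2wW(s)$ and $2wW'(s)$. That point consequently adds $w\,(h^3/6)\,T(h)\,(W,W')^T(s)$ to $(W,W')^T(s+h)$.

We iterate this rule, starting from $W=1$ for $\mathbf A,\mathbf C$ and from $W=(x-a)^4/12$ for $\mathbf B$. The result is $\det\mathbf A\ge1$ and
$$\det\mathbf C=\sum_S\omega_S(\Pi_S)_{21},\qquad \det\mathbf B=\frac{L^4}{12}+\sum_S\omega_S\frac{\ell^3r^3}{9}\,(1,\;r/4)\,\Pi_S\binom{\ell/4}{1}.$$
By (2.5), the last matrix product is at least $\epsilon_SL/4$. Hence $\det\mathbf B\ge L\mathcal N$.

Likewise $\det\mathbf C\ge(6/L)\sum_{|S|\ge2}\omega_S$, while the two-point sets alone give $\det\mathbf C\ge\mu(I)V(I)>0$. Thus $\mathcal F\le(4/V(I)+L/3)\det\mathbf C$, and
$$\mathcal{FN}\le\Big(\frac13+\frac4\kappa\Big)\det\mathbf B\,\det\mathbf C. \tag{2.6}$$

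*The trace.* Regard the transfer matrices as functions of the endpoints $\alpha<\beta$ of a subinterval of $I$. Extension to the right gives, by (2.2),
$$d\operatorname{tr}(\mathbf C^T\mathbf B)=(\mathbf{BA}^T)_{11}\,d\mu(\beta)+(\mathbf{DC}^T)_{22}\,d\beta.$$
Extension to the left, with $d\alpha$ counted positively, gives
$$\begin{aligned}d(\mathbf{BA}^T)&=\mathbf B\mathbf e_1\mathbf e_1^T\mathbf B^T\,d\mu(\alpha)+\mathbf A\mathbf e_2\mathbf e_2^T\mathbf A^T\,d\alpha,\\ d(\mathbf{DC}^T)&=\mathbf D\mathbf e_1\mathbf e_1^T\mathbf D^T\,d\mu(\alpha)+\mathbf C\mathbf e_2\mathbf e_2^T\mathbf C^T\,d\alpha.\end{aligned}$$
In particular $\mathbf R=\mathbf A^{-1}(\mathbf{BA}^T)\mathbf A^{-T}$ is symmetric positive semidefinite. So is $\mathbf P$, by (2.1) with $F_0=0$. Both are definite, since their determinants are positive. Integrating,
$$\operatorname{tr}(\mathbf C^T\mathbf B)=\iint_{\alpha<\beta}\mathbf B_{11}^2\,d\mu(\alpha)d\mu(\beta)+\mathbf A_{12}^2\,d\alpha\,d\mu(\beta)+\mathbf D_{21}^2\,d\mu(\alpha)d\beta+\mathbf C_{22}^2\,d\alpha\,d\beta, \tag{2.7}$$
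where the entries on the right belong to the open interval $(\alpha,\beta)$.

Now let $S\subset(\alpha,\beta)$, measure $\ell,r$ from $\alpha,\beta$, and put $h=\beta-\alpha$. Iteration of the Volterra equation for $u^{iv}=-u\mu$ yields
$$\begin{aligned}|\mathbf B_{11}|&\le h^3/6+\sum\omega_S\ell^3r^3/36,&\qquad|\mathbf A_{12}|&\le h+\sum\omega_S\ell r^3/6,\\|\mathbf D_{21}|&\le h+\sum\omega_S\ell^3r/6,&|\mathbf C_{22}|&\le\sum\omega_S\ell r.\end{aligned}$$

*The comparison.* Define $\mathcal F$ and $\mathcal N$ for each $[\alpha,\beta]\cap I$. Then $\mathcal F$ is a step function of the endpoints. The function $\mathcal N$ is $C^2$, and it vanishes together with its first derivatives when $\alpha=\beta$. The product rule, applied first in $\beta$ and then in $\alpha$, expresses $\mathcal{FN}$ as an integral against the four measures in (2.7). The respective integrands are
$$\begin{gathered}2\Big(\frac{h^3}6+\sum\omega_S\frac{\ell^3r^3}{36}\Big)\Big(\frac{h^3}{12}+\sum\epsilon_S\omega_S\frac{\ell^3r^3}{36}\Big),\\ \Big(4+\sum\omega_S\frac{r^3}3\Big)\Big(\frac{h^2}4+\sum\epsilon_S\omega_S\frac{\ell^2r^3}{12}\Big),\qquad \Big(4+\sum\omega_S\frac{\ell^3}3\Big)\Big(\frac{h^2}4+\sum\epsilon_S\omega_S\frac{\ell^3r^2}{12}\Big),\\ \Big(\sum\frac{4\omega_S}{\epsilon_S}\Big)\Big(\frac h2+\sum\epsilon_S\omega_S\frac{\ell^2r^2}4\Big).\end{gathered}$$
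By the Cauchy–Schwarz inequality they dominate $\mathbf B_{11}^2$, $\mathbf A_{12}^2$, $\mathbf D_{21}^2$ and $\mathbf C_{22}^2$. Hence $\operatorname{tr}(\mathbf C^T\mathbf B)\le\mathcal{FN}$, and (2.6) finishes the proof. □

We next show that Green's functions come arbitrarily close to equality in (2.4). Use units in which $I=[0,1]$. Choose $\xi,\eta>0$ with $\sqrt\tau\,\xi=\sqrt{1+\tau}\,\eta$. Among the cubics $\phi=\xi x+2\eta x^2+\gamma x^3$, take the one that minimizes $\int_0^1(\phi'')^2+\kappa\phi(1)^2$. The minimum is $4\eta^2+4\tau(\xi+\eta)^2$.

Place a large weight $w$ at each of $-\ell=-3\xi/(4\eta)$ and $0$. Place the weight $(1/\kappa-1/w)^{-1}$ at $1$, so that $\kappa(I)=\kappa$. Let $u$ be the left solution with $u'''=4\eta/\ell$ on $(-\ell,0)$ and $u'''=6\gamma$ on $(0,1)$. Its values at $-\ell$ and $0$ are $O(1/w)$. Hence $u\to\phi$ on $I$ as $w\to\infty$, and
$$e(0-)\to4\xi\eta,\qquad e(1)\to4\big[(\xi+\eta)\eta+\tau(\xi+\eta)^2\big]=p(\kappa)^{-2}\,4\xi\eta.$$

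It remains to turn $u$ into a Green's function. Beyond $1$ it is a polynomial of degree two or three, since $e>0$. Thus $u(z)u''(z)>0$ for some $z>1$. A large weight at $z$ makes $u''$ vanish at some $y>z$. Put the last design point at $y$ and continue $u$ linearly from there. Then $u^{iv}+u\mu$ is supported at $y$, so $u$ is a multiple of $g(\cdot\,;y)$.

Finally, each weight can be approximated by a close cluster of equal small weights, the clusters at $0$ and $1$ being placed inside $I$. The Green's function and the two energies converge under this approximation, and a small change in $\lambda$ restores $\kappa(I)=\kappa$.

Section 4 also needs information between zeros. The following lemma extends the null spline relation of [2] to arbitrary weights.

**LEMMA 2.2:** *If a solution vanishes at $a<b$ and $e(a)>0$, then componentwise*
$$(|u'(b)|,|u''(b)|)^T\ge T(b-a)\,(|u'(a)|,|u''(a)|)^T.$$

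*Proof:* Since $e>0$ on $[a,b]$, the zeros there are simple. By (2.5) we may assume that $a=0$ and $b=h$ are consecutive zeros, with $u>0$ between them. Then $u'(0)$ and $u''(0)$ are positive. Eliminating $u'''(0+)$ by means of $u(h)=0$ gives
$$-\binom{u'(h)}{u''(h)}=T(h)\binom{u'(0)}{u''(0)}+\int_{(0,h)}\binom{s(h-s)^2/(2h)}{(h-s)-(h-s)^3/h^2}\,u(s)\,d\mu(s).$$
The integrand is nonnegative. □

Combining (2.4), its mirror image and the example, we have proved the following.

**THEOREM 2.1:** *Let the design points, the positive weights and $\lambda>0$ be arbitrary. Let $I$ be an interval contained in $[0,y]$ or in $[y,1]$, and let $I^-$ be the part of $[0,1]$ lying beyond $I$ as seen from $y$. Then, with $p$ given by (1.2),*
$$E(I^-)\le p(\kappa(I))\,E(I^-\cup I). \tag{2.8}$$
*For no $\kappa>0$ can $p(\kappa)$ be replaced by a smaller number, even if only equal weights are admitted.* □

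*Remark 2.1:* Conditions (A.1) and (A.2) of [1], with constants $c_0$ and $C_1$, imply $\kappa(I_j)\ge c_0/C_1$ for each closed cell. Assign half the weight of a shared endpoint to each of its two cells; (2.4) applies unchanged. We obtain
$$E(I_j)\le\sqrt2\;p\big(c_0/(2C_1)\big)^{|j-j_0|-1}\,\mathscr E,\qquad y\in I_{j_0}.$$
This is the decay theorem of [1] with an explicit rate, the factor $\sqrt2$ accounting for shared endpoints. □

*Remark 2.2:* Formula (1.2) is equivalent to $(p^{-1}-p)^{-2}=\frac1{12}+\frac1\kappa$. As $\kappa\to\infty$, the factor $p$ decreases to $2-\sqrt3$, the decay rate of equally spaced cubic spline interpolation. □

## 3. ESTIMATING THE TOTAL ENERGY AND THE WEIGHTS

We keep $\lambda=1$ and begin with two inequalities valid for every design. If $|I|=L$ and $\kappa(I)>0$, then, cf. [1, Lemma 2.1],
$$\|g\|_{\infty,I}+L\|g'\|_{\infty,I}\le CL^{3/2}\big(1+\kappa(I)^{-1/2}\big)E(I). \tag{3.1}$$
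To see this take $L=1$. The mean value theorem gives
$$V(I)\inf_I|g'|^2\le\frac1{2\mu(I)}\iint_{I\times I}(g(x)-g(t))^2\,d\mu\,d\mu\le E(I)^2.$$
Also $V(I)\inf_I|g|^2\le\mu(I)\inf_I|g|^2\le E(I)^2$. Two integrations of $g''$ now give (3.1).

Next let $0\le\varphi\le1$ be smooth and vanish on $[0,1]\setminus J$, where $J$ is an interval. Compare $g$ twice with its value at a median of $\mu|_J$, and then use (1.1) with $v=\varphi$. This gives
$$\int\varphi|g|\,d\mu\le\varphi(y)+\|\varphi''\|_{L^2(J)}E(J)+2M(J)\|g'\|_{\infty,J}. \tag{3.2}$$

For the rest of the section assume that $\kappa([0,1])\ge1$ and that, for some $K\ge1$,
$$|I|^2M(I)\le K(\kappa(I)+1)\qquad\text{for all intervals }I\subseteq[0,1]. \tag{3.3}$$
Constants may depend on $K$, and $\delta=1/(4K)$. Define the local bandwidth
$$\rho(x)=\min\{r:\ \kappa([x-r,x+r]\cap[0,1])\ge1\}.$$
It is positive, and it is 1-Lipschitz because $\kappa$ increases with the interval.

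**LEMMA 3.1:** (i) *If $\kappa([a,a+L])\ge1$, $r\ge\sqrt{2K}\,L$ and $a+r\le1$, then*
$$\mu([a+\delta r,a+r])\ge\frac1{4KL^2r}. \tag{3.4}$$
(ii) *There is a partition of $[0,1]$ into cells $I_j=[y_j,y_{j+1}]$, of lengths $L_j$, such that $\kappa(I_j)\ge1$ and $cL_j\le\rho\le L_j$ on $I_j$. In particular, neighbouring cells have comparable lengths.*

*Proof:* (i) Let $I=[a,a+r]$. Then
$$r^2M(I)\ge r^2V([a,a+L])/L\ge(r/L)^2\ge2K.$$
By (3.3), therefore, $rM(I)\le2KV(I)$ and $\kappa(I)\ge(r/L)^2/(2K)$. It suffices to show that the mass $m$ in (3.4) is at least $V(I)/(2r^2)$.

Let $\zeta$ be a median of $\mu|_I$. If $\zeta\ge a+\delta r$, then $m\ge\mu(I)/2\ge V(I)/(2r^2)$. Otherwise
$$V(I)\le\int_I(x-\zeta)^2\,d\mu\le\delta rM(I)+r^2m\le\tfrac12V(I)+r^2m.$$

(ii) Let $[a,a+L]$ be the interval defining $\rho(x)$, and let $r=C\rho(x)$ with $C$ large. If $a+r\le1$, apply (3.4) with $r$ and with $\delta r/2$. This gives two masses separated by at least $\delta r/2$, and hence
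$$\kappa([a+\delta^2r/2,\,a+r])\ge c(r/L)^2>1.$$
This interval lies strictly to the right of $x$. Together with the mirror argument, this shows that
$$\kappa(J)\le1,\quad x\in\bar J\qquad\Longrightarrow\qquad|J|\le C\rho(x). \tag{3.5}$$
Since $\rho$ is Lipschitz, it varies by at most a constant factor on any such $\bar J$.

Put $y_0=0$ and $y_{j+1}=\min\{b\le1:\kappa([y_j,b])\ge1\}$ for as long as this is possible. Attach the remainder to the last cell. Each cell has $\kappa\ge1$, so $\rho\le L_j$ there. Each cell is also the union of the closures of at most two adjacent intervals with $\kappa\le1$, so (3.5) gives $\rho\ge cL_j$. □

Let $I_j^*$ be the union of $I_j$ and its neighbours, and let $y\in I_{j_0}$. Since $\mathscr E^2=g(y)$, inequality (3.1) gives the first of the bounds
$$\mathscr E\le CL_{j_0}^{3/2},\qquad E(I_j^*)\le C\,p(1)^{|j-j_0|/2}\,\mathscr E. \tag{3.6}$$
The second follows from (2.8) applied to alternate cells.

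For $x\in I_j$ put $J=(x-\rho(x),x+\rho(x))\cap[0,1]$. Then $\kappa(J)\le1\le\kappa(\bar J)$ and $|J|\ge\rho(x)$, so $M(J)\le2K\rho(x)^{-2}$. Since $J$ contains no cell, $\bar J\subseteq I_j^*$.

Use (3.1) on $\bar J$, and (3.2) with a cut-off equal to $1$ within $\rho(x)/2$ of $x$. A bounded number of these smaller neighbourhoods cover $I_j$. Hence
$$\int_{I_j}|g|\,d\mu\le C\big(\mathbf 1_{I_j^*}(y)+L_j^{-3/2}E(I_j^*)\big). \tag{3.7}$$

## 4. A CRITERION FOR POINTWISE STABILITY

Estimates (3.6) and (3.7) leave a factor $(L_{j_0}/L_j)^{3/2}$, which may grow exponentially. We shall control it by a condition on interpolation.

For $X=\{t_0<\dots<t_k\}$ put $h_i=t_i-t_{i-1}$, $\underline h=\min h_i$ and $D=t_k-t_0$. Let $\mathcal L(X)$ be the Lebesgue constant on $[t_0,t_k]$ of natural cubic spline interpolation at $X$.

A *string* is a division of a run of consecutive design points into successive nonempty blocks $J_0,\dots,J_k$, with $k\ge1$. Let $X$ be the set of the centroids $t_i$ of the blocks, and let $V(J_i)=\int_{J_i}(x-t_i)^2d\mu$. The string is *$K$-tight* if
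$$\lambda_0+D\sum_iV(J_i)\le\Big(\frac{\underline h}{2D}\Big)^{Kk}D^3\min_i\mu(J_i). \tag{4.1}$$
Finally put $\lambda_*=\min\{\lambda_0,V([0,1])\}$.

**THEOREM 4.1:** *Consider any family of designs $\mu$, each with a number $\lambda_0=\lambda_0(\mu)\ge0$. The constants $\Lambda(\lambda)$ are bounded uniformly over the family and over all $\lambda>\lambda_0$ if and only if there is a $K\ge1$ such that every member satisfies:*

(S.1) *$|I|^2M(I)\le K\big(|I|V(I)+\lambda_*\big)$ for every interval $I\subseteq[0,1]$;*

(S.2) *$\mathcal L(X)\le K$ for the set $X$ of centroids of every $K$-tight string.*

*The bound for $\Lambda$ and the constant $K$ can each be chosen to depend only on the other.*

Both conditions become weaker as $K$ increases. The quotient $|I|M(I)/V(I)$ is equivalent to the maximum norm of the operator that fits a least squares line on $I$, which explains (S.1). Condition (S.2) is made explicit in Lemma 4.1. If $\lambda_0>0$, the bound extends to $\lambda=\lambda_0$ by continuity.

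### 4.1. Null splines

Following [2, 3], consider cubic splines $\phi$ with knots $X$ that vanish on $X$. They satisfy $(\phi',\phi'')(t_i)=(-1)^i(a_i,b_i)$, where
$$(a_i,b_i)^T=T(h_i)(a_{i-1},b_{i-1})^T.$$
Suppose that $(a_0,b_0)$ is nonnegative and nonzero, and put $c_i=b_i/h_i$. For $i\ge1$,
$$3\le h_ib_i/a_i\le4,\qquad a_ib_i\simeq h_i^3c_i^2,\qquad c_i\le|\phi'''|\le\tfrac32c_i\ \text{ on }(t_{i-1},t_i), \tag{4.2}$$
and $\phi'''$ alternates in sign. By the first relation and the positivity of $T$, the ratios $c_i/c_j$ change by at most a factor $4/3$ when $(a_0,b_0)$ is changed.

With $(a_0,b_0)=(1,0)$ define
$$\Gamma_+(X)=\max_j\ c_j^{-1}\sum_{i\le j}c_i,$$
and let $\Gamma_-(X)$ be the same quantity for the reflected set.

**LEMMA 4.1:** *With absolute constants, $\mathcal L(X)\simeq\Gamma_+(X)+\Gamma_-(X)$.*

*Proof:* Let $\gamma$ minimize $\frac12\int(\gamma'')^2-\gamma(y)$ among functions vanishing on $X$. Testing against natural splines shows that $\gamma^{iv}=\delta_y-\sum\ell_i(y)\delta_{t_i}$, where the $\ell_i$ are the fundamental splines.

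Scale so that $y\in(t_{j-1},t_j)=(0,1)$. On each side of this interval $\gamma$ is a null spline with a natural end. Thus $\gamma''(0)=\alpha\gamma'(0)$ and $\gamma''(1)=-\beta\gamma'(1)$, with $\alpha=b_{j-1}/a_{j-1}$ and $\beta\ge0$. Testing with $x(1-x)^2$ and $x^2(1-x)$, and solving the two equations, gives
$$\gamma'(0)=\frac{(4+\beta)y(1-y)^2+2y^2(1-y)}{(4+\alpha)(4+\beta)-4}.$$
Hence $0\le\gamma'(0)/a_{j-1}\le C/(a_{j-1}+b_{j-1})\simeq1/c_j$, with a matching lower bound at $y=1/2$.

By (4.2), $|\gamma'''|\le Cc_i/c_j$ on the $i$-th interval for $i<j$, again with a matching lower bound at $y=1/2$. The same argument applies on the right. On $(0,1)$ we have $|\gamma'''|\le C$, since $\gamma''$ is bounded at both ends and $\gamma'''$ has a single unit jump. Now sum the jumps of $\gamma'''$, using the alternation of signs and $\mathcal L\ge1$. □

### 4.2. Sufficiency

Assume (S.1) and (S.2), fix $\lambda>\lambda_0$, and normalize to $\lambda=1$. Then (3.3) holds.

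Suppose first that $V=V([0,1])<1$. Then (3.1) gives $\mathscr E\le CV^{-1/2}$ and $\|g'\|_\infty\le C/V$. Condition (S.1) gives $M([0,1])\le2KV$. So (3.2) with $\varphi=1$ bounds $\Lambda$.

We may therefore assume $V\ge1$ and use Section 3. Write $e(x)=E([0,x])^2$.

**LEMMA 4.2:** *There are $R,R_1>1$, depending only on $K$, with the following property. If $\kappa([a,a+L])\ge1$, $r\ge R_1L$ and $a+Rr\le y$, then*
$$e(a+Rr)\ge2R^3\,e(a+r).$$

*Proof:* Fix a large $R$ and suppose that no $R_1$ works. Take a sequence of counterexamples with $r/L\to\infty$, in units where $a=0$ and $r=1$. Replace $g$ by a multiple $u$ with
$$e(1)=1,\qquad e(R)<2R^3.$$
In the first two steps, bounds may depend on $R$ and $K$, but they are uniform along the sequence.

*A tight string appears.* By (2.8), only boundedly many cells meet $[1,R]$. By Lemma 3.1, $\rho$ is therefore bounded below there. Cover $[1,R]$ by finitely many fixed, overlapping short subintervals $J$ with $\kappa(J)\le1$. On these, both $V(J)$ and $M(J)$ are bounded.

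Pass to a subsequence along which their centroids converge and their masses converge in $[0,\infty]$. By Chebyshev's inequality there is a finite set $X_\infty$ with two properties. Every neighbourhood in $[1,R]$ of a point of $X_\infty$ has mass tending to infinity. Every compact subset of $[1,R]\setminus X_\infty$ has bounded mass.

Since $L\to0$, (3.4) shows that $X_\infty$ meets $[\delta t,t]$ whenever $1/\delta\le t\le R$. Thus $X=X_\infty\cap(1,R)=\{t_0<\dots<t_k\}$ satisfies
$$t_j\le(2/\delta)^{j+1},\qquad t_k\ge\delta R/2. \tag{4.3}$$
In particular $k\ge1$ for large $R$.

Form blocks by cutting at the midpoints between the $t_i$, and at fixed points of $(1,t_0)$ and $(t_k,R)$. The masses of the blocks tend to infinity, the numbers $V(J_i)$ stay bounded, and the centroids tend to the $t_i$. Also $\lambda_0\le1$. The string is therefore eventually $K$-tight. By (S.2), Lemma 4.1 and continuity, $\Gamma_+(X)\le CK$.

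*The function $u$ has zeros near $X$.* By (3.1), $u$ and $u'$ are bounded on $[1,R]$. By (3.2), the measure $|u^{iv}|=|u|\mu$ is bounded on compact subsets of $(1,R)$. Since $u''$ is bounded in $L^2$, both $u''$ and $u'''$ are locally bounded.

The mass near $t_i$ diverges while the energy stays bounded, so $u(t_i)\to0$. Hence, eventually,
$$u'(t_i)u''(t_i)=e(t_i)+u(t_i)u'''(t_i+)\ge\tfrac12.$$
Thus $|u'(t_i)|$ is bounded below, and $u$ has a zero $z_i\to t_i$.

*The contradiction.* From here on, constants depend only on $K$. Run the recursion of Section 4.1 on the points $z_i$, starting from $(|u'(z_0)|,|u''(z_0)|)$. Far out in the sequence, $\sum_{i\le j}c_i\le Cc_j$ for all $j$. The partial sums then grow geometrically, so $c_j\ge c\,\theta^jc_1$ with $\theta=\theta(K)>1$.

We have $a_1b_1\ge e(z_0)\ge1$, and Lemma 2.2 gives $a_jb_j\le e(z_j)<2R^3$. By (4.2) and $h_1\le C$, it follows that $h_j\le CR\,\theta^{-2j/3}$. Passing to the limit and using (4.3),
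$$\frac{\delta R}2\le\frac2\delta+\sum_{j\ge1}\min\big\{(2/\delta)^{j+1},\ CR\,\theta^{-2j/3}\big\}.$$
The right side is $o(R)$ by dominated convergence. This is impossible once $R$ is large in terms of $K$. □

Now let $j<j_0$, $a=y_j$ and $L=L_j$. Enlarge $R_1$ so that $I_j^*$ lies to the left of $a+R_1L$. Iterating Lemma 4.2 gives, with $\eta=\log2/\log R$,
$$E(I_j^*)^2\le C\Big(\frac{L_j}{y-a}\Big)^{3+\eta}\mathscr E^2\le C\Big(\frac{L_j}{L_{j_0}}\Big)^{3+\eta}\mathscr E^2. \tag{4.4}$$
The first inequality is trivial if $y-a<R_1L$. The second uses $cL_{j_0}\le\rho(y)\le\rho(a)+y-a\le2(y-a)$. The resulting bound holds for $j>j_0$ by reflection, and trivially for $j=j_0$.

Take the geometric mean of (4.4) and the squared decay bound in (3.6), with weights $3/(3+\eta)$ and $\eta/(3+\eta)$. Since $\mathscr E\le CL_{j_0}^{3/2}$, we obtain $E(I_j^*)\le CL_j^{3/2}q^{|j-j_0|}$ with $q=q(K)<1$. Then (3.7) gives the localized estimate
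$$|s(y)|\le C\sum_jq^{|j-j_0|}\max_{x_i\in I_j}|d_i|. \tag{4.5}$$
In particular $\Lambda(\lambda)\le C(K)$.

### 4.3. Necessity

Suppose that $\Lambda(\lambda)\le\Lambda$ for all $\lambda>\lambda_0$. Note that $\Lambda\ge1$. In this subsection constants are absolute.

We use stability in its dual form, with $\lambda=1$. Let $v\in C^2(\mathbb R)$ be linear outside the hull of the design, and suppose that $\nu=v^{iv}+v\mu$ is a finite measure. Then $v(x)=\int g(x;y)\,d\nu(y)$, so
$$\int|v|\,d\mu\le\Lambda\,\|v^{iv}+v\mu\|_{TV}. \tag{4.6}$$

*Condition* (S.1). We may assume $V(I)>0$, since otherwise $M(I)=0$. Take $\lambda=\lambda_0+|I|V(I)/\delta^2$, where $\delta\le1/4$ will now be chosen in terms of $\Lambda$. Change units so that $\lambda=1$ and $I$ has endpoints $0$ and $1$. After a reflection, the centroid $\xi$ of $\mu|_I$ is at most $1/2$.

Put $z=\xi+\delta$ and $J=I\cap[\xi-\delta,z]$. Since $V(I)\le\delta^2$, we have $\mu(I\setminus J)\le1$. If $\mu(J)\le1$ then $M(I)\le2$, so assume $\mu(J)>1$.

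Choose a nonzero left solution with $u'''(z+)=0$. Then $e(z)=u'(z)u''(z)$, and $u'(z)=0$ would force $u=0$. Normalize $u'(z)=1$ and put $\sigma=u''(z)=e(z)$. On $J$,
$$|u'-1|\le\sqrt{2\delta\sigma},\qquad\inf_J|u|\le\sqrt\sigma,$$
so $|u(z)|\le C(1+\sigma)$.

Let $v=u$ to the left of $z$. To the right of $z$, let $v$ be the quadratic Taylor polynomial of $u$ at $z$, multiplied by a fixed cut-off that falls from $1$ to $0$ on $[3/4,7/8]$. By (4.6),
$$H:=\int_{(-\infty,z]}|u|\,d\mu\le C\Lambda(1+\sigma).$$
Since $|u'''|\le H$ to the left of $z$, we have $\sigma^3\le3H\int_{-\infty}^z(u'')^2\le3H\sigma$. Hence $\sigma\le C_0\Lambda$ and $H\le C\Lambda^2$, with $C_0\ge1$ independent of $\delta$.

Choose $\delta=1/(8C_0\Lambda)$. Then $u'\ge1/2$ on $J$, so $|u(x)|\ge|x-\zeta|/2$ there for some $\zeta\in\bar J$. It follows that $M(I)\le1+2H$. In the original units,
$$|I|^2M(I)\le C\Lambda^4\big(|I|V(I)+\lambda_0\big).$$

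As $\lambda\to\infty$, $s$ tends to the least squares line. Take the data $\operatorname{sign}(x_i-\bar x)$, where $\bar x$ is the centroid of $\mu$. The slope of that line is then at least $M([0,1])/V([0,1])$. Therefore
$$|I|^2M(I)\le M([0,1])\le2\Lambda V([0,1]).$$
The last two displays prove (S.1).

*Condition* (S.2). Take a $K$-tight string. Put $\varepsilon=(\underline h/2D)^{Kk/2}$ and $\lambda=\varepsilon D^3\min\mu(J_i)$, which exceeds $\lambda_0$. In units with $D=\lambda=1$,
$$\mu(J_i)\ge1/\varepsilon,\qquad\int_{[t_0,t_k]}\operatorname{dist}(x,X)^2\,d\mu\le\sum V(J_i)\le\varepsilon. \tag{4.7}$$
Call a quantity *negligible* if it is bounded by $(2/\underline h)^{Ck}\varepsilon^{1/4}$. This property survives multiplication by $k$ or by a fixed power of $1/\underline h$. Negligible quantities are as small as we need once $K$ exceeds an absolute constant.

Fix $j\ge1$, and let $m_i$ be the midpoint of $[t_{i-1},t_i]$. Choose a left solution $u$ for the measure $\mu|_{(-\infty,m_j]}$ with $u(t_j)=0$ and $e(t_j)=1$. For $i\le j$, let $P_i$ be the cubic that agrees with $u$ just to the right of $m_i$. Taylor's formula, the Cauchy–Schwarz inequality and (4.7) give
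$$|(u-P_i)^{(r)}|\le\sqrt\varepsilon\quad\text{on }[t_{i-1},t_i],\qquad r=0,1,2. \tag{4.8}$$
Since $\int_{-\infty}^{t_j}(u'')^2\le1$, it follows that $|P_i''|+|P_i'''|\le C\underline h^{-3/2}$ there.

For $i<j$, mass at least $3/(4\varepsilon)$ lies within $2\varepsilon$ of $t_i$. So $|u|\le2\sqrt\varepsilon$ at some point of that neighbourhood. The mean value theorem, $u(t_j)=0$ and the bound on $\int(u'')^2$ give $|u'|\le3$ on $[t_0-2\varepsilon,t_j]$. Hence $|u(t_i)|\le C\sqrt\varepsilon$ for $i\le j$. Furthermore,
$$(P_1'P_1''-P_1P_1''')(t_0)=e(m_1)-\int_{t_0}^{m_1}(P_1'')^2\ge-C\sqrt\varepsilon.$$
Thus $P_1'(t_0)P_1''(t_0)\ge-C\underline h^{-3/2}\sqrt\varepsilon$. After changing the sign of $u$ if necessary, $(P_1',P_1'')(t_0)$ differs negligibly from a nonnegative vector $(a_0,b_0)$.

Let $\phi$ be the null spline with these initial values. A cubic on $[t_{i-1},t_i]$ is determined by its two end values and its first two derivatives at the left end, with an amplification of at most $C\underline h^{-3}$. By (4.8) and induction, $\phi-P_i$ and its derivatives are negligible on $(t_{i-1},t_i)$ for all $i\le j$.

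Since $u'(t_j)u''(t_j)=1$, we get $a_jb_j\simeq1$. Hence $c_j\simeq h_j^{-3/2}\ge1$, and
$$|P_j^{(r)}|\le Ch_j^{3-r}c_j\quad\text{on }[t_{j-1},t_j],\qquad r\le3.$$

Apply (4.6) to $v=\chi u$, where $\chi$ falls from $1$ to $0$ on $[m_j,m_j+h_j/4]$. The measure $v^{iv}+v\mu$ is carried by this interval, whose mass is at most $16\varepsilon/h_j^2$. Its total variation is therefore at most $Cc_j$. By (4.2) and the alternation of $\phi'''$,
$$\sum_{i<j}c_i\le1+\sum_{i<j}|P_{i+1}'''-P_i'''|\le1+\int_{(-\infty,m_j]}|u|\,d\mu\le C\Lambda c_j.$$
Thus $\Gamma_+(X)\le C\Lambda$, and the same holds for $\Gamma_-$ by reflection. Lemma 4.1 gives (S.2). Both conditions hold with $K=C\Lambda^4$, and Theorem 4.1 is proved. □

## 5. APPLICATIONS TO CLASSES OF MESHES

We give two classes for which the criterion simplifies. In both we use that a $K$-tight string with $K\ge3$ satisfies
$$\lambda_0\,\underline h^{-3}+\underline h^{-2}\sum V(J_i)\le2^{-K}\min\mu(J_i). \tag{5.1}$$

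### 5.1. Meshes which are doubling above the bandwidth

**COROLLARY 5.1:** *Suppose that for all adjacent closed intervals $I,I'\subseteq[0,1]$ of equal length,*
$$\mu(I)\le A\big(\mu(I')+\lambda_*|I|^{-3}\big). \tag{5.2}$$
*Then $\Lambda(\lambda)\le C(A)$ for all $\lambda>\lambda_0$.*

*Proof:* It suffices to check (S.1) on closed intervals. If $|I|^3\mu(I)\le C(A)\lambda_*$, it follows from $M(I)\le|I|\mu(I)$. Otherwise each third of $I$ carries mass at least $c\mu(I)$. Then $V(I)\ge c|I|^2\mu(I)\ge c|I|M(I)$.

For large $K$ there are no $K$-tight strings. Indeed, given one, take $I\subseteq[0,1]$ of length $\underline h/4$ containing all points of $[0,1]$ within $\underline h/8$ of $t_0$. By (5.1), $\mu(I)\ge\mu(J_0)/2$, whereas $\mu(I+\underline h/2)\le16\cdot2^{-K}\mu(J_0)$. Two applications of (5.2), together with (5.1), give a contradiction. □

The almost-regular meshes of [1, Section 4.1], with $\lambda_0^{1/4}\le1/3$, satisfy (5.2). Their nonclustering hypothesis is not needed.

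The power-graded meshes of [1, Section 4.2] also satisfy (5.2). For them $\mu(I)$ is within $C/n$ of $\int_I\alpha x^{\alpha-1}dx$, and the latter measure is doubling. The error $C/n$ is absorbed by $\mu(I')$ unless $I'$ contains no design point. In that case the lower bound on the smoothing parameter imposed in [1] absorbs it.

### 5.2. Monotonically graded meshes

**COROLLARY 5.2:** *Consider a family of designs with equal weights and nondecreasing gaps. It is stable uniformly for all $\lambda>0$ if and only if natural spline interpolation on the full grids is uniformly stable and, uniformly in the family,*
$$|I|M(I)\le CV(I)\qquad\text{for all }I=[x_l,x_m].$$

*Proof:* Take $\lambda_0=0$ and scale the weights to one. Necessity follows from Theorem 4.1, because the string of all single points is $K$-tight for every $K$.

Conversely, on the full grid (4.2) gives $b_j\le4b_{j-1}$ for $j\ge2$. Hence $h_j/h_{j-1}\le4c_{j-1}/c_j\le4\Gamma_+$. Adjacent gaps are thus comparable, and the assumed moment inequality extends to all intervals. This is (S.1).

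For a $K$-tight string let $N=\min\mu(J_i)$ and $h=t_1-t_0$. By (5.1), the interval $[t_0+h/4,\,t_1-h/4]$ contains at most $16\cdot2^{-K}N$ design points. Its translate by $h/2$ contains at least $(1-16\cdot2^{-K})N$. Since the gaps are nondecreasing, the second count exceeds the first by at most one. Hence $N=1$ for $K\ge7$.

Now (5.1) shows that every block has diameter at most $2^{(1-K)/2}\underline h$. For large $K$, the comparability of adjacent gaps forces all blocks to be single points. For a run of design points, $\Gamma_\pm$ is at most $4/3$ times its value on the full grid. Lemma 4.1 gives (S.2). □

As an example let $h_i$ be proportional to $q^i$, with $q>1$ fixed. The moment condition holds, since with unit weights $M(I)\le C(q)|I|$ and $V(I)\ge|I|^2/2$. Also $c_i/c_1\simeq(z/q)^i$, where $z$ is the larger root of $qz^2-2(1+q)z+1=0$, and $\Gamma_-$ is bounded. Thus these meshes are stable uniformly in $n$ and in all $\lambda>0$ exactly when $z>q$, that is, when
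$$q<\frac{3+\sqrt5}2.$$

*Remark 5.1:* Stable interpolation does not imply (S.1). Take $N$ gaps of length $N^{-3/2}$, followed by gaps that double until the total length is about one. Then $c_j/c_{j-1}\ge11/8$ in both directions, so interpolation is stable. With unit weights, however, the whole interval has $M\simeq N^{1/2}$ and $V\simeq1$. □

*Remark 5.2:* For general weights, (S.2) cannot be reduced to interpolation on the full grid. On the uniform grid with step $3^{-m}$, give the points $0,3^{-m},3^{1-m},\dots,1$ a weight $W\ge n$, and all other points weight one.

An interval containing at least two heavy points has $M\le CW|I|$ and $V\ge cW|I|^2$. Any other interval containing $N\ge2$ points has $M\le N|I|$ and $V\ge cN|I|^2$. So (S.1) holds with $\lambda_0=0$, and interpolation on the uniform grid is stable.

If $W$ grows fast enough with $m$, blocks containing one heavy point each form arbitrarily tight strings. Their centroids approach a mesh whose gaps, after the first, grow with ratio $3>(3+\sqrt5)/2$. The family is therefore not stable uniformly in $\lambda$. □

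*Remark 5.3:* Neither corollary requires the designs to have a limiting distribution. They share this feature with [1], which grew out of the kernel convergence studies [6, 11]. □
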